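# Performance of Gray Labeling in Multilevel Flash Memories: A Constant Gap for Monotone Likelihood Ratio Channels

Claude

*Autonomous unpublished manuscript*

### Abstract

We bound the rate lost by decoding the $k$ pages of a multilevel flash memory separately. The memory is modeled as a memoryless $k$-user multiple access channel with uniform inputs, and the loss is the gap between the sum rates of Successive Cancelation (SC) decoding and Treating Interference as Noise (TIN) decoding. We consider all channels with a monotone likelihood ratio (MLR), which include additive log-concave noise with arbitrary voltage levels and read thresholds. On these channels, the gap under reflected Gray labeling is at most $\log_2(4e)<3.45$ bits per cell for every $k$. With time sharing, the same constant applies to the whole uniform rate region. For $k=2$, the worst-case gap is exactly $\frac34\log_2\frac43$. In contrast, the worst-case gap over MLR channels is $\log_2k+O(1)$ for Natural Order labeling, and is linear in $k$ for some other Gray codes. Without the MLR assumption, the worst-case gap under the best labeling is $k-\log_2(ek/2)+O(1/k)$.

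## I. Introduction

A NAND flash cell stores $k$ bits as one of $2^k$ voltage levels, with $k=2$ in a multi-level cell (MLC) and $k=3$ in a three-level cell (TLC). These bits belong to $k$ independently encoded pages. A decoder may recover each page by itself, which is Treating Interference as Noise (TIN), or it may use pages that it has already recovered, which is Successive Cancelation (SC). TIN decoding is simpler, but its sum rate depends on the binary labeling of the levels and can be smaller.

Huang, Siegel, and Yaakobi [7] introduced this multi-user view of flash memory. For $k=2,3$, they characterized when the two sum rates coincide [7, Theorems 1 and 15] and bounded their difference by $k-1$ [7, Theorems 2 and 16]. They showed that Gray labeling closes the gap when errors move a cell by one level in one direction. For their Program/Erase (P/E) cycling models, they also showed that Gray labeling is better than Natural Order (NO) labeling under TIN decoding [7, Theorems 5, 7, and 20]. For normal-Laplace noise with multiple reads, they observed numerically that the two decoders perform similarly under Gray labeling.

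The TIN sum rate also appears in coded modulation, as the rate of parallel decoding of multilevel codes [14] and of bit-interleaved coded modulation [4]. There the analysis has centered on Gaussian noise. Gray labeling does not always maximize this rate [12], and its behavior at low signal-to-noise ratio (SNR) was determined in [1], [10]. In [2], Gray codes were proved to be asymptotically optimal at high SNR for a fixed constellation. In source coding, it is known that the best relabeling of a $k$-bit source can leave a redundancy of order $k$ when the bits are treated as independent [11]. We are not aware of an earlier bound on the gap that holds uniformly over the number of levels, their spacing, the quantizer, and a general class of noise distributions.

In this paper, we prove such a bound. Throughout, the channel is memoryless and the inputs are uniform. Our main result, Theorem 9, states that on every channel with a monotone likelihood ratio (MLR), reflected Gray labeling satisfies
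$$r_s^{SC}-r_s^{TIN}\leqslant\log_2(4e)<3.45\qquad\text{for all }k.$$
Theorem 10 extends this to the rate regions obtained by time sharing. For small $k$, Theorem 6 gives better constants on MLR channels: $0.312$ for MLC, where our bound is attained, and $0.897$ for TLC. The corresponding bounds of [7], which hold for arbitrary channels, are 1 and 2.

We also show that the bound has the right order in $k$, although we do not determine the best constant for $k\geqslant3$. No constant bound holds for NO labeling, for Gray codes in general, or for arbitrary channels (Theorems 11–13).

Section II gives the model. Section III treats MLC and TLC flash memories, and Section IV treats any number of pages. Section V studies other labelings and channels, and Section VI concludes.

We write $[i:j]=\{i,\ldots,j\}$ and $x^+=\max\{x,0\}$. The function $\log$ has base 2, and $h$ is the binary entropy function. We use Topsøe's inequalities [13]:
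$$4x(1-x)\leqslant h(x)\leqslant\big(4x(1-x)\big)^{1/\ln4},\qquad 0\leqslant x\leqslant1.\tag{1}$$

## II. System Model and Decoding Schemes

Let $k\geqslant2$ and $M=2^k$. A *labeling* is a bijection $\sigma:\{0,1\}^k\to[0:M-1]$. The page bits $X_1,\ldots,X_k$ are independent and uniform, and the stored level is $V=\sigma(X_1,\ldots,X_k)$. The output $Y\in[0:q-1]$ is drawn from a channel transition matrix $W(y|v)$, where $q$ is finite but arbitrary.

As in [7], the uniform rate region $\mathscr R^{TIN}_\sigma$ consists of the nonnegative vectors with $R_j\leqslant I(X_j;Y)$ for all $j$. The region $\mathscr R_\sigma^{SC}$ consists of those with $\sum_{j\in\mathcal A}R_j\leqslant I(X_{\mathcal A};Y|X_{\mathcal A^c})$ for all $\mathcal A\subseteq[1:k]$. The sum rates are $r_s^{TIN}=\sum_jI(X_j;Y)$ and $r_s^{SC}=I(V;Y)$, so the *gap* is
$$\Delta_\sigma(W)=r_s^{SC}-r_s^{TIN}=\sum_{j=1}^kH(X_j|Y)-H(V|Y).\tag{2}$$

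**Definition 1.** *The NO label of $V$ is its binary expansion $(N_1,\ldots,N_k)$, most significant bit first. Its Gray label is $(G_1,\ldots,G_k)$, where $G_1=N_1$ and $G_j=N_{j-1}\oplus N_j$. For $a\in[0:M-1]$, the $a$th cyclic shift of Gray labeling gives level $v$ the Gray label of $v+a \bmod M$.*

Thus "Gray labeling" always means the reflected Gray code. We denote the gaps of the two labelings by $\Delta_{NO}$ and $\Delta_G$. These labelings differ from those of [7] only by complementing all bits, which changes no rate.

**Definition 2.** *The channel $W$ is MLR if $W(y|v)W(y'|v')\geqslant W(y'|v)W(y|v')$ whenever $v<v'$ and $y<y'$.*

The following facts are classical in the theory of total positivity [8].

**Lemma 3.** *Let $W$ be MLR.*

1) *Averaging its rows over groups of consecutive levels gives an MLR channel.*
2) *If $\psi$ is nondecreasing, then $\sum_yW(y|v)\psi(y)$ is nondecreasing in $v$.*
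3) *$W$ is a limit of MLR channels with positive entries.*

*Proof:* For 1), sum the defining inequality over two groups. For 2), sum it over $y\leqslant c<y'$. This shows that $P(Y>c|V=v)$ is nondecreasing in $v$ for every $c$. For 3), follow $W$ by the channel on $[0:q-1]$ whose transition probabilities from $y$ to $z$ are proportional to $\epsilon^{(z-y)^2}$, with $0<\epsilon<1$. This channel is positive and MLR, and it tends to the identity as $\epsilon\to0$. The composition is MLR by the Cauchy–Binet formula. ∎

All the rates we bound are continuous in $W$. When proving upper bounds on the gap of an MLR channel, we therefore assume that $W$ has positive entries.

**Example 1** Let the readback signal be $A_V+Z$, where $A_0<\cdots<A_{M-1}$ are any voltages and $Z$ is independent of $V$ with a log-concave density $f$. Then $f(z-a)f(z'-a')\geqslant f(z'-a)f(z-a')$ for $a<a'$ and $z<z'$. Integrating over two quantization intervals shows that every choice of read thresholds gives an MLR channel. This covers Gaussian noise. It also covers the normal-Laplace model of [7, Example 4], whose density is a convolution of log-concave densities.

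The early stage P/E cycling and data retention matrices of [7] are MLR as well, since the right side in Definition 2 always vanishes for them. The late stage matrix of [7], in which the lowest level can jump to the highest, is not MLR.

## III. Performance of Gray Labeling for MLC and TLC Flash Memories

In this section, we bound the loss one page at a time. By the chain rule,
$$\Delta_G(W)=\sum_{j=2}^k\delta_j,\qquad \delta_j=H(G_j|Y)-H(G_j|G_1,\ldots,G_{j-1},Y).$$
For a given $j$, let $B=\lfloor V/2^{k-j}\rfloor$, and let $f_i$ be the distribution of $Y$ given $B=i$. If $W$ is MLR, then so is the channel with rows $f_i$. Knowing $(G_1,\ldots,G_{j-1})$ is equivalent to knowing $\lfloor B/2\rfloor$, and $G_j=\lceil B/2\rceil\bmod2$.

**Lemma 4.** *For an MLR channel, $\delta_2\leqslant\frac34\log\frac43$.*

*Proof:* As functions of $y$, the ratio $a=f_0/f_1$ is nonincreasing and $b=f_3/f_2$ is nondecreasing. Define
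$$\varphi(x,z)=(x+z)\ln(x+z)-x\ln x-z\ln z,\qquad \pi=\frac{a+b}{2+a+b},$$
and $u(c)=-\varphi(c,1)-c\ln\pi-\ln(1-\pi)$. We bound $H(G_2|Y)$ by the cross-entropy obtained by assigning probability $\pi$ to $G_2=0$. This gives
$$4\delta_2\ln2\leqslant\sum_y\big(f_1u(a)+f_2u(b)\big)=\sum_y\frac{f_1+f_2}2\big(u(a)+u(b)\big)+\sum_y\frac{f_1-f_2}2\Lambda(a,b),\tag{3}$$
where $\Lambda(a,b)=u(a)-u(b)=\varphi(b,1)-\varphi(a,1)-(a-b)\ln\pi$. Using $\ln(1+x)\leqslant x$, we have
$$\frac{\partial\Lambda}{\partial a}=\ln\Big(1+\frac{a-b}{(1+a)(a+b)}\Big)-\frac{2(a-b)}{(a+b)(2+a+b)}\leqslant\frac{-(a-b)^2}{(1+a)(a+b)(2+a+b)}\leqslant0.$$
Since $\Lambda$ is antisymmetric, $\partial\Lambda/\partial b\geqslant0$. Thus $\Lambda$ is nondecreasing in $y$, and the last sum in (3) is nonpositive by Lemma 3.

The function $\varphi(\cdot,1)$ is concave and vanishes at 0, so it is subadditive. Hence
$$u(a)+u(b)=\varphi(a+b,2)-\varphi(a,1)-\varphi(b,1)\leqslant\omega(a+b),$$
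where $\omega(x)=\varphi(x,2)-\varphi(x,1)$. Since $\omega'(x)=\ln\frac{x+2}{x+1}$, the function $\omega$ is increasing and concave.

The mean of $a$ is 1 under $f_1$, and at most 1 under $f_2$ by Lemma 3. Likewise, the mean of $b$ is 1 under $f_2$ and at most 1 under $f_1$. Jensen's inequality now bounds (3) by $\omega(2)=3\ln\frac43$. ∎

**Lemma 5.** *For an MLR channel, $\delta_j\leqslant\log\frac32$ for every $j$.*

*Proof:* Add to $Y$ an independent variable that is uniform on $[0,1)$. This leaves $\delta_j$ unchanged and turns the $f_i$ into positive densities on $[0,q)$ with monotone ratios.

Let $n=2^{j-1}$. For $i\in[0:n-1]$, let $\theta_i$ be the median of $(f_{2i}+f_{2i+1})/2$. These medians are nondecreasing in $i$, and we may define
$$\eta_i=P(Y>\theta_i|B=2i)=P(Y\leqslant\theta_i|B=2i+1),\qquad\eta=\frac1n\sum_i\eta_i.$$

Estimate $\lceil B/2\rceil$ by the number of $\theta_i$ below $Y$. Given $\lceil B/2\rceil=i$, stochastic monotonicity bounds the error probability by $\eta_{i-1}+\eta_i$, where $\eta_{-1}=\eta_n=0$. Each value of $\lceil B/2\rceil$ has probability at most $1/n$. The resulting estimate of $G_j$ therefore has error probability $\epsilon\leqslant2\eta$, and $H(G_j|Y)\leqslant h(\epsilon)$.

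Next, there is $\rho_i\in[0,1]$ such that $f_{2i+1}/(f_{2i}+f_{2i+1})$ is at least $\rho_i$ above $\theta_i$ and at most $\rho_i$ below it. Thus
$$H(G_j|G_1,\ldots,G_{j-1},Y)\overset{(a)}\geqslant\frac2n\sum_i\int\frac{f_{2i}f_{2i+1}}{f_{2i}+f_{2i+1}}\overset{(b)}\geqslant\frac2n\sum_i\big(\rho_i\eta_i+(1-\rho_i)\eta_i\big)=2\eta,$$
where step (a) uses (1) and step (b) splits each integral at $\theta_i$. It follows that $\delta_j\leqslant h(\epsilon)-\epsilon$. The maximum of this expression is $\log\frac32$, at $\epsilon=\frac13$. ∎

We call $W$ a *block channel* if the levels are partitioned into intervals and $Y$ is the index of the interval containing $V$. Block channels are MLR. When we list the blocks of such a channel, every unlisted level is a block by itself.

**Theorem 6.** *For every MLR channel,*
$$\Delta_G(W)\leqslant\tfrac34\log\tfrac43+(k-2)\log\tfrac32 .$$
*For $k=2$, the bound is attained, and no labeling has a smaller worst-case gap over MLR channels.*

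*Proof:* The bound follows from Lemmas 4 and 5. For $k=2$, take the channel with rows $(1,0)$, $(\frac12,\frac12)$, $(\frac12,\frac12)$, $(0,1)$. Its posteriors are $(\frac12,\frac14,\frac14,0)$ and the reverse of this vector. Hence $\Delta_G=h(\frac14)+1-\frac32=\frac34\log\frac43$.

An MLC labeling either equals Gray labeling up to complementing and exchanging bits, or gives complementary labels to two adjacent levels. In the second case, the block channel that merges those two levels has gap $\frac12$. ∎

**Remark 1** For $k=2,3,4,5$, the bound is less than $0.312$, $0.897$, $1.482$, and $2.067$, respectively. It still grows linearly with $k$, and the next section removes this growth. □

## IV. Extension to Flash Memories with Any Number of Pages

In this section, $W$ is an MLR channel. We first bound the sum rate gap and then compare the rate regions.

### A. Sum Rate

Let $U$ be uniform on $[0,1)$ and independent of $(V,Y)$. Given $Y=y$, the variable $(V+U)/M$ has density
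$$p_y(u)=\frac{W(y\,|\lfloor Mu\rfloor)}{P(Y=y)},\qquad0\leqslant u<1.$$
Let $F_y$ be its distribution function and let $S_y=1-F_y$. Define
$$D_y=\int_0^1p_y\log p_y=k-H(V|Y=y),\qquad L_y=\frac1M\sum_{i=1}^{M-1}h\big(F_y(i/M)\big).$$
Then $\mathbb E D_Y=r_s^{SC}$, and $0<L_y<1$ when $W$ is positive.

Both $2^{-D_y}$ and $L_y$ measure the width of the posterior. The first determines the SC sum rate, and the second will control the TIN sum rate. For a log-concave density, the entropy is known to determine other measures of width up to constant factors [3]. The posteriors of an MLR channel need not be log-concave, but the next lemma gives a substitute on average.

**Lemma 7.** *For a positive MLR channel and every $t\in(0,1)$,*
$$\mathbb E\big[2^{D_Y}h(F_Y(t))\big]\leqslant e.$$
*In particular, $\mathbb E[2^{D_Y}L_Y]\leqslant e$.*

*Proof:* Let $\alpha=1/\ln4$. For $0\leqslant u<t$, set
$$\psi_y(u)=\Big(\frac{S_y(t)}{S_y(u)}\Big)^\alpha,\qquad\Psi(u)=\sum_yW(y\,|\lfloor Mu\rfloor)\,\psi_y(u).$$
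For $y<y'$ and $z<z'$, we have $p_y(z)p_{y'}(z')\geqslant p_{y'}(z)p_y(z')$. Integrating over $u<z<t<z'<1$ gives $S_y(u)S_{y'}(t)\geqslant S_{y'}(u)S_y(t)$. Hence $\psi_y(u)$ is nondecreasing in $y$.

The function $\Psi$ takes values in $[0,1]$ and is smooth between multiples of $1/M$. Each $\psi_y$ is continuous, so Lemma 3 shows that every jump of $\Psi$ is upward. Therefore
$$1\geqslant\int_0^t\Psi'(u)\,du=\mathbb E\int_0^tp_Y(u)^2\,\frac{\alpha S_Y(t)^\alpha}{S_Y(u)^{\alpha+1}}\,du .$$
Reversing the order of both the levels and the outputs preserves the MLR property. This gives the same inequality on $(t,1)$, with $F$ in place of $S$. Adding the two, we get
$$\mathbb E\int_0^1p_Y^2\,\kappa_Y\leqslant2,\qquad \kappa_y(u)=\begin{cases}\alpha S_y(t)^\alpha/S_y(u)^{\alpha+1},&u<t,\\ \alpha F_y(t)^\alpha/F_y(u)^{\alpha+1},&u>t.\end{cases}\tag{4}$$

Now fix $y$ and let $x=S_y(t)$. The substitution $s=S_y(u)$ gives
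$$\int_0^tp_y\ln\kappa_y=\int_x^1\ln\frac{\alpha x^\alpha}{s^{\alpha+1}}\,ds=(1-x)(\ln\alpha+\alpha+1)+(\alpha+x)\ln x.$$
The integral over $(t,1)$ is the same expression with $x$ and $1-x$ exchanged. Consequently,
$$\begin{aligned}\int_0^1p_y^2\kappa_y&\overset{(a)}\geqslant\exp\int_0^1p_y\ln(p_y\kappa_y)=2^{D_y}\,\alpha e^{\alpha+1}\big(x(1-x)\big)^\alpha\,2^{-h(x)}\\&\overset{(b)}\geqslant\frac{\alpha e^\alpha}2\,2^{D_y}h(x),\end{aligned}$$
where step (a) is Jensen's inequality, and step (b) uses $4^\alpha=e$, inequality (1), and $h\leqslant1$. Together with (4), this yields $\mathbb E[2^{D_Y}h(F_Y(t))]\leqslant4/(\alpha e^\alpha)<2.70<e$. ∎

The next lemma uses the structure of Gray labeling and does not need the MLR property.

**Lemma 8.** *For a positive channel, every output $y$, and every $s\in[1:k]$,*
$$\sum_{j=1}^s\big(1-H(G_j|Y=y)\big)\geqslant\min\Big\{s,\log\frac1{L_y}\Big\}-2.$$
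*If the left side is averaged over the $M$ cyclic shifts, then 2 can be replaced by 1.*

*Proof:* Let $J\in[0:s]$. The Gray labels of $i-1$ and $i$ differ in exactly one position, and that position is at most $J$ only if $2^{k-J}$ divides $i$. Each $G_j$ is a function of the indicators $\mathbf 1\{V\geqslant i\}$ for those $i$ at which position $j$ changes. By subadditivity of entropy,
$$\sum_{j=1}^JH(G_j|Y=y)\leqslant\sum_{i\in[1:M-1],\ 2^{k-J}\mid i}h\big(F_y(i/M)\big).\tag{5}$$

For $z\in(0,1)$, let $n(z)$ be the number of indices $i$ with $h(F_y(i/M))>z$. These indices are consecutive, so at most $1+2^{J-k}n(z)$ of them are multiples of $2^{k-J}$. Since $\int_0^1n(z)\,dz=ML_y$, the right side of (5) is at most $1+2^JL_y$. Discarding the nonnegative terms with $j>J$, we obtain
$$\sum_{j=1}^s\big(1-H(G_j|Y=y)\big)\geqslant J-1-2^JL_y.$$
Take $\lambda=\min\{s,\log(1/L_y)\}$ and $J=\lceil\lambda\rceil$. Then $2^JL_y\leqslant2^{J-\lambda}\leqslant1+J-\lambda$, which proves the first claim.

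The Gray labels of $M-1$ and $0$ differ only in position 1. Hence (5) holds for the $a$th shift with the condition $2^{k-J}\mid i+a$. The average of its right side over $a$ is exactly $2^JL_y$, which proves the second claim. ∎

We can now prove the main result.

**Theorem 9.** *For every $k$ and every MLR channel, $\Delta_G(W)\leqslant\log(4e)<3.45$. Moreover, some cyclic shift of Gray labeling, depending on $W$, has gap at most $\log(2e)<2.45$.*

*Proof:* For every $s\in[1:k]$ and every $y$, the inequality $\ln z\leqslant z/e$ gives
$$\min\{s,D_y\}-\min\Big\{s,\log\frac1{L_y}\Big\}\leqslant\big(\log(2^{D_y}L_y)\big)^+\leqslant\frac{\log e}e\,2^{D_y}L_y.$$
Taking expectations and applying Lemmas 7 and 8, we get
$$\sum_{j=1}^sI(G_j;Y)\geqslant\mathbb E\min\{s,D_Y\}-\log(4e).\tag{6}$$
When the left side is averaged over the cyclic shifts, (6) holds with $\log(2e)$. Both versions extend to all MLR channels by continuity. For $s=k$, we have $\mathbb E\min\{s,D_Y\}=r_s^{SC}$, and both claims follow. ∎

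**Remark 2** On an MLR channel, $k$ binary codes decoded in parallel thus lose $O(1/k)$ bits per page on average, for any number of reads. Since $r_s^{SC}$ does not depend on the labeling, Gray labeling is also within $\log(4e)$ of the best of all $M!$ labelings for TIN decoding. □

### B. Uniform Rate Region

Time sharing among labelings was proposed in [7, Lemma 12]. Let $\mathscr R^{SC}_{\rm all}$ be the convex hull of the regions $\mathscr R_\sigma^{SC}$ over all $M!$ labelings. Let $\mathscr R^{TIN}_{\rm perm}$ be the convex hull of the regions $\mathscr R_\sigma^{TIN}$ over the labelings obtained from Gray labeling by permuting the pages.

**Theorem 10.** *For an MLR channel and every $R\in\mathscr R^{SC}_{\rm all}$, there is $R'\in\mathscr R^{TIN}_{\rm perm}$ with $R'_j\leqslant R_j$ for all $j$ and*
$$\sum_{j=1}^k(R_j-R_j')\leqslant\log(4e).$$
*If the time sharing also includes the cyclic shifts and their page permutations, then $\log(4e)$ can be replaced by $\log(2e)$.*

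*Proof:* For any labeling and $|\mathcal A|=s$, we have $H(X_{\mathcal A}|X_{\mathcal A^c},Y=y)\geqslant(s-D_y)^+$. Hence any $s$ coordinates of $R$ sum to at most $\mathbb E\min\{s,D_Y\}$.

Let $C=\log(4e)$ and $g=(I(G_j;Y))_{j=1}^k$, and let $\rho(s)$ be the sum of the $s$ largest coordinates of $g$. By (6), any $s$ coordinates of $R$ sum to at most $\rho(s)+C$.

If $\sum_jR_j\leqslant C$, take $R'=0$. Otherwise, choose $\tau>0$ with $\sum_j(R_j-\tau)^+=C$, and set $R_j'=\min\{R_j,\tau\}$. Let $s_0$ be the number of coordinates of $R$ that exceed $\tau$. For $s\geqslant s_0$, the sum of the $s$ largest coordinates has dropped by $C$, so it is at most $\rho(s)$. For $s<s_0$, this sum is $s\tau\leqslant s\rho(s_0)/s_0\leqslant\rho(s)$.

Thus $R'$ is weakly majorized by $g$. A vector that is weakly majorized by $g$ lies coordinatewise below a convex combination of permutations of $g$ [9], so $R'\in\mathscr R^{TIN}_{\rm perm}$. For the second claim, replace $g$ by its average over the cyclic shifts and take $C=\log(2e)$. ∎

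## V. Performance with Different Labelings and Channel Models

In this section, we examine how Theorem 9 depends on the labeling and on the MLR assumption.

### A. MLR Channels

Let $\Delta^*_\sigma$ be the supremum of $\Delta_\sigma(W)$ over MLR channels with $M$ levels. For a block channel, (2) is the average over the blocks, weighted by size, of the sum of the bit entropies in the block minus the logarithm of its size. We call this quantity the gap of the block.

**Theorem 11.** *The worst-case gaps over MLR channels satisfy the following.*

1) *Every labeling has $\Delta_\sigma^*\geqslant(1-\frac2M)(\log3-\frac43)$, where $\log3-\frac43>0.25$.*
2) *Gray labeling has $\Delta_G^*\geqslant(1-\frac4M)(2h(\frac14)-1)$, where $2h(\frac14)-1>0.62$.*
3) *There are labelings in which adjacent levels differ in one bit and $\Delta_\sigma^*\geqslant\frac{\log e}2k-O(\log k)$.*

*Proof:* For 1), use $\lfloor M/3\rfloor$ blocks of size three. At least two bits are nonconstant on each block, and each of them has entropy $h(\frac13)$. The gap of the block is at least $2h(\frac13)-\log3=\log3-\frac43$.

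For 2), use the blocks $[4i+1:4i+4]$ for $0\leqslant i\leqslant M/4-2$. The three label changes within a block occur in distinct positions, so its gap is $2h(\frac14)+1-2$.

For 3), Goddyn and Gvozdjak [5] constructed an ordering of $\{0,1\}^k$ in which adjacent words differ in one bit and no bit changes twice within $k-3\log k$ consecutive words. Use this labeling with blocks of size $\ell=\lfloor k-3\log k\rfloor$, for large $k$. Fewer than $k$ levels are left over, and each block has gap
$$\sum_{i=1}^{\ell-1}h(i/\ell)-\log\ell=\ell\int_0^1h(x)\,dx-O(\log\ell)=\frac{\log e}2k-O(\log k).\qquad∎$$

NO labeling lies between these extremes.

**Theorem 12.** *For every $k$, we have $\log k-8\leqslant\Delta^*_{NO}\leqslant\log(1+ek)$. The lower bound holds on an MLR channel for which $\Delta_G=0$.*

*Proof:* We start with the upper bound. Let $H_j(y)=H(N_j|Y=y)$. The bit $N_j$ changes only at multiples of $2^{k-j}$, so $H_j(y)\leqslant\sum_{i=1}^{2^j-1}h(F_y(i2^{-j}))$. Lemma 7 gives $\mathbb E[2^{D_Y-j}H_j(Y)]\leqslant e$.

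Write $\sum_jH_j(y)=r+x$ with $r$ an integer and $0\leqslant x<1$. Since $0\leqslant H_j\leqslant1$, filling the smallest weights first shows that
$$\sum_j2^{k-j}H_j(y)\geqslant2^r-1+x2^r\geqslant2^{r+x}-1.$$
By this inequality and Jensen's inequality,
$$\Delta_{NO}=\mathbb E\Big[\sum_jH_j(Y)-k+D_Y\Big]\leqslant\mathbb E\log\Big(2^{D_Y-k}+\sum_j2^{D_Y-j}H_j(Y)\Big)\leqslant\log(1+ek).$$

For the lower bound, let $n=\lfloor\log k\rfloor$. If $n<7$, the noiseless channel suffices. Otherwise, choose disjoint intervals $\mathcal I_1,\ldots,\mathcal I_{n-6}\subset[1:k]$, from left to right, with $|\mathcal I_i|=2^{n-i}$. For positions in $\mathcal I_i$, let $m=n-i-3\geqslant3$. Call $j$ a *mark* of a level if the window $[j-1:j+m]$ lies in $\mathcal I_i$ and
$$G_{j-1}=G_{j+1}=1,\qquad G_{j+2}=\cdots=G_{j+m}=0.$$

Two marks $j<j'$ cannot have overlapping windows. If they did, $G_{j'-1}=1$ would force $j'\leqslant j+2$, and then $G_{j'+1}=0$. Marks with disjoint windows are independent events, because the $G_j$ are independent. Hence the number of marks in $\mathcal I_i$ has variance at most its mean, which is $(2^{m+3}-m-1)2^{-m-1}\geqslant2$. By Chebyshev's inequality, $\mathcal I_i$ has no mark with probability at most $\frac12$, independently over $i$. Let $K$ be the index of the first interval containing a mark, with $K=n-5$ if there is none. Then $\mathbb EK\leqslant2$.

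If the first mark of a level is $j$, let its block consist of all levels whose Gray labels agree with it on $[1:j+m]\setminus\{j\}$. All these levels have $j$ as a mark. It is their first mark, since the window of an earlier one would lie in $[1:j-2]$. The blocks are therefore disjoint.

Within such a block, $N_1,\ldots,N_{j-1}$ are fixed, $(N_j,\ldots,N_{j+m})$ is $01\cdots1$ or $10\cdots0$, and the remaining bits are free. So the block is an interval of $2^{k-j-m+1}$ levels, on which each of $N_j,\ldots,N_k$ is uniform. Its gap under NO labeling is $m$. Its gap under Gray labeling is 0, because its Gray labels form a subcube. The resulting block channel has $\Delta_G=0$ and
$$\Delta_{NO}\geqslant\mathbb E[n-5-K]\geqslant n-7>\log k-8.\qquad∎$$

### B. Arbitrary Channels

Finally, we drop the MLR assumption and let the labeling depend on the channel. The worst case for a single source distribution is known to be of order $k$ [11]. For a channel, one labeling must serve all outputs, and we determine the worst case up to a vanishing term.

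**Theorem 13.** *With the supremum taken over all channels with $2^k$ levels and a finite output alphabet,*
$$\sup_W\min_\sigma\Delta_\sigma(W)=k-\log\frac{ek}2+O(1/k).$$

*Proof:* Let $\xi$ be uniform on the vectors in $\{\pm1\}^M$ with sum zero. For a distribution $p$ on the levels, define
$$Z=\sum_vp(v)\xi_v,\qquad\gamma(p)=k\,\mathbb E\,h\Big(\frac{1+Z}2\Big)-H(p).$$
By (2), the average of $\Delta_\sigma(W)$ over all labelings equals the average of $\gamma$ over the posteriors of $W$.

The power series of $1-h(\frac{1+z}2)$ is even, with nonnegative coefficients that sum to 1. Thus
$$\tfrac{\log e}2z^2\leqslant1-h\big(\tfrac{1+z}2\big)\leqslant\tfrac{\log e}2z^2+z^4.\tag{7}$$
Let $x=\sum_vp(v)^2$. Then $\mathbb EZ^2=\frac{Mx-1}{M-1}\in[x-\frac1M,x]$ and $H(p)\geqslant-\log x$. Therefore
$$\gamma(p)\leqslant k-\frac{k\log e}2\Big(x-\frac1M\Big)+\log x\leqslant k-\log\frac{ek}2+\frac{k\log e}{2M},$$
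where the middle expression is largest at $x=2/k$. This proves the upper bound.

For the lower bound, let $\ell=\lceil k/2\rceil$, and let $Y$ be a uniformly chosen set of $\ell$ levels containing $V$. By symmetry, every labeling has gap $\gamma(p)$, where $p$ is uniform on $\ell$ levels. The mean of a convex function of a sample sum is no larger without replacement than with replacement [6, Theorem 4], so $\mathbb EZ^4\leqslant3/\ell^2$. By (7),
$$\gamma(p)\geqslant k-\frac{k\log e}{2\ell}-\frac{3k}{\ell^2}-\log\ell\geqslant k-\log\frac{e(k+1)}2-\frac{12}k.\qquad∎$$

**Remark 3** The MLR assumption in Theorem 9 cannot be weakened to the stochastic monotonicity in part 2) of Lemma 3. The channel $W(y|v)=\frac12\mathbf 1\{y=v\}+\frac1{2M}$ has that property. Under every labeling, however, its gap is at least $kh(\frac14)-\frac k2-1>0.31k-1$. □

## VI. Conclusion

We compared TIN and SC decoding for flash memories with uniform inputs and any number of pages. On MLR channels, Gray labeling keeps the sum rate gap at most $\log(4e)$ bits per cell. With time sharing, the same constant bounds the distance between the uniform rate regions. The worst-case gap on these channels grows logarithmically for NO labeling and linearly for some other Gray codes.

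For MLC, the worst-case gap of Gray labeling is exactly $\frac34\log\frac43$. For large $k$, it lies between $0.62$ and $3.45$. Its exact value for $k\geqslant3$ remains open.
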